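\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,algorithm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\lik}{\mathrm{L}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\tsep}{\tau_{\mathrm{sep}}}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{NEO-MCMC with Markov Proposals: Sharp Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

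\begin{document}
\maketitle

\begin{abstract}
The NEO-MCMC sampler of Thin et al.\ is uniformly ergodic with rate $1-(N-1)/(2M+N-2)$ when its pool of $N$ points is filled with independent proposals and its weights are bounded by $M$. The sampler is also run with proposals drawn along a reversible Markov chain, a version for which only invariance was established.
We prove that the same rate holds for every reversible proposal kernel once $N$ is replaced by an explicit effective number of proposals, and we give a second bound with an optimal leading constant. Uniform ergodicity of the proposal kernel is necessary as well as sufficient for geometric convergence to hold for all bounded weights.
When $N$ is at least four times the mixing time of the proposal kernel, the spectral gap is at least of order $\min\{1,N/(M\trel)\}$, where $\trel$ is the relaxation time of that kernel, and this order is optimal. Up to an explicit remainder, the estimate extends to unbounded weights and to kernels that only have a spectral gap.
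For Gaussian autoregressive proposals and weights in $L^p$, the worst-case rate is polynomial, and we determine its exponent exactly.
\end{abstract}

\section{Introduction}
Let $\pi(x)=\rho(x)\lik(x)/Z$ be a probability density on $\R^d$, where $\rho$ is a reference density, $\lik\ge0$ is a likelihood and the constant $Z$ is unknown. The NEO-MCMC algorithm of \citet{thin} samples from $\pi$ by placing the current point in a pool of $N$ points, attaching to each point an unbiased estimate of $Z$ computed along a deterministic orbit, and resampling. Its main guarantee \citep[Theorem~5]{thin} assumes that the new points are \emph{independent} draws from $\rho$ and that the estimates of $Z$ are at most $MZ$. The total variation distance to $\pi$ after $n$ iterations is then at most
\begin{equation}
\label{eq:source}
\Big(1-\frac{N-1}{2M+N-2}\Big)^n .
\end{equation}

With independent proposals, NEO-MCMC is an instance of iterated sampling importance resampling \citep{adh}, whose convergence is now well understood. Bounds of the form \eqref{eq:source} go back to \citet{ldm} and \citet{alv}, and the latter show that bounded weights are necessary. \citet{lv} study how the asymptotic variance depends on $N$. The exact uniform rate was recently found by \citet{bdr}, building on the analysis of the independence sampler by \citet{wang}.

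Independent proposals cannot make local moves. For this reason \citet{thin} also generate the pool by running a $\rho$-reversible kernel $m$ in both directions from the current point, as in \citet{neal}, \citet{sn} and \citet{ruiz}. They use this version in their sampling benchmarks, but prove only that it has the right invariant distribution. The closest convergence results rely on additional structure. \citet{ruiz} alternate dependent and independent moves, and \citet{msk} obtain uniform ergodicity for interacting proposals from uniform lower bounds on proposal densities. For Metropolis--Hastings with one proposal from $m$, \citet{kr} transfer a one-step minorization of $m$ when the weight is bounded, a multi-step minorization when it is also bounded away from zero, and a spectral gap under two-sided bounds or drift and tail conditions. \citet{carigi} prove spectral gaps for multiproposal Crank--Nicolson samplers under Lipschitz assumptions on $\log\lik$. To our knowledge, no counterpart of \eqref{eq:source} was available for a general reversible kernel $m$.

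This paper supplies one and determines how far it extends. No regularity or lower bound is imposed on the likelihood.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item The bound \eqref{eq:source} holds for every reversible $m$, with $N$ replaced by an effective number of proposals (Theorem~\ref{thm:uniform}). It follows from a finer rate, which for independent proposals is the exact rate of \citet{bdr}. A second bound has the optimal constant as $N\to\infty$. If an ergodic $m$ is not uniformly ergodic, a single bounded likelihood makes geometric ergodicity fail for all $N$ (Theorem~\ref{thm:necessary}).
\item Once $N$ is at least four times the mixing time of $m$, the spectral gap is controlled by the relaxation time of $m$, at the optimal order (Theorem~\ref{thm:gap}). A version with a remainder needs neither bounded weights nor uniform ergodicity (Theorem~\ref{thm:warm}).
\item For the autoregressive kernel used by \citet{thin}, we compute the exact worst-case polynomial rate under any moment condition of order $p>1$ on the weights (Theorem~\ref{thm:ar}). Fewer than nine independent refreshments per pool, on average, restore uniform ergodicity for bounded weights.
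\end{enumerate}

\section{NEO-MCMC algorithm with Markov proposals}
We first recall the construction of \citet{thin}. Fix a $\mathrm{C}^1$-diffeomorphism $\T$ of $\R^d$ and a finitely supported nonnegative sequence $(\varpi_k)_{k\in\mathbb{Z}}$ with $\varpi_0>0$. Let $\rho_k$ be the density of the image of $\rho$ under $\T^k$, and set
\[
w_k=\frac{\varpi_k\rho_{-k}}{\sum_i\varpi_{k+i}\rho_i},\qquad
\widehat Z_x=\sum_k w_k(x)\lik(\T^kx),\qquad
Q(x,\cdot)=\sum_k\frac{w_k(x)\lik(\T^kx)}{\widehat Z_x}\,\delta_{\T^kx},
\]
with $0/0=0$, and $Q(x,\cdot)=\delta_x$ if $\widehat Z_x=0$. We identify densities with measures and write
\[
W(x)=\widehat Z_x/Z,\qquad \tpi=W\rho,\qquad M=\sup_x W(x).
\]
Then $\tpi$ is a probability measure and $\tpi Q=\pi$ \citep[Theorems~1 and~4]{thin}. In particular $M\ge1$. The choice $\varpi_k=\one_{\{k=0\}}$, which we call the \emph{trivial orbit}, gives $W=\lik/Z$, $\tpi=\pi$ and $Q=\mathrm{Id}$.

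Throughout, $N\ge2$ and $m$ is a Markov kernel that is reversible with respect to $\rho$. It need not have a density. We denote by $P$ the kernel of the chain $(Y_n)$ in Algorithm~\ref{alg}, so that $U_n$ has law $\mu P^nQ$ when $Y_0\sim\mu$. Independent proposals correspond to $m(x,\cdot)=\rho$.

\begin{algorithm}[h]
\caption{One iteration of NEO-MCMC with proposal kernel $m$}
\label{alg}
\begin{enumerate}
\item Draw $I$ uniformly in $\{1,\dots,N\}$ and put $X^I=Y_{n-1}$.
\item Draw $X^{j+1}\sim m(X^j,\cdot)$ for $j=I,\dots,N-1$, and $X^{j-1}\sim m(X^j,\cdot)$ for $j=I,\dots,2$.
\item Draw $J$ with probabilities proportional to $(\widehat Z_{X^j})_{j\le N}$, taking $J=I$ if they all vanish.
\item Put $Y_n=X^J$ and output $U_n\sim Q(Y_n,\cdot)$.
\end{enumerate}
\end{algorithm}

We use the normalization $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. The dependence within the pool is measured by the separation and total variation distances
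\[
s_k=\min\{s\in[0,1]: m^k(x,\cdot)\ge(1-s)\rho\text{ for all }x\},\qquad
\Delta_k=\sup_x\tv{m^k(x,\cdot)-\rho},
\]
and by the norm $\lambda$ of $m$ on the centered functions of $L^2(\rho)$. The sequences $(s_k)$ and $(\Delta_k)$ are nonincreasing, and $s_0=1$. Define
\begin{equation}
\label{eq:times}
\Neff=\frac{N^2}{\sum_{i,j=1}^N s_{|i-j|}},\qquad
\tsep=1+2\sum_{k\ge1}s_k,\qquad
\trel=1+2\sum_{k\ge1}\lambda^k=\frac{1+\lambda}{1-\lambda}.
\end{equation}
We have $\max\{1,N/\tsep\}\le\Neff\le N$. The following relations are classical for finite chains \citep{ad}; a proof in our setting is given in Appendix~\ref{app:times}.

\begin{lemma}
\label{lem:times}
For all $k\ge1$, $\max\{\Delta_k,\lambda^k\}\le s_k$ and $s_{3k}\le3\Delta_k$. Hence $\trel\le\tsep$, and $\tsep<\infty$ if and only if $m$ is uniformly ergodic.
\end{lemma}

To state the rate, take the following independent objects: a uniform index $I\in\{1,\dots,N\}$, two variables $R^-,R^+\in\{1,2,\dots,\infty\}$ with $\PP(R^\pm>k)=s_k$, and two Markov chains $(\zeta^\pm_k)_{k\ge1}$ with kernel $m$ and initial law $\rho$. Put $n^-=(I-R^-)_+$, $n^+=(N+1-I-R^+)_+$ and
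\begin{equation}
\label{eq:kappa}
\ell=N-n^--n^+,\qquad
V=\sum_{k=1}^{n^-}W(\zeta_k^-)+\sum_{k=1}^{n^+}W(\zeta_k^+),\qquad
\kappa=\E\Big[\frac{M\ell}{M\ell+V}\Big].
\end{equation}
In the proof, $\ell\ge1$ counts the points of the pool that still depend on the current state, and $V$ is the total weight of the others.

\begin{theorem}
\label{thm:uniform}
Suppose that $M<\infty$. For all $y\in\R^d$ and $n\ge0$,
\[
\tv{P^nQ(y,\cdot)-\pi}\le\tv{P^n(y,\cdot)-\tpi}\le\kappa^n,
\]
and
\begin{equation}
\label{eq:main}
\kappa\le\min\Big\{1-\frac{\Neff-1}{2M+\Neff-2},\ \frac{M\tsep}{N}\Big\}.
\end{equation}
In particular, $P$ is uniformly ergodic whenever $s_{N-1}<1$.
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. For independent proposals, $\Neff=N$ and $\tsep=\ell=1$. The first bound in \eqref{eq:main} then gives \eqref{eq:source}, and the second is smaller as soon as $N>2M>2$. In that case $\kappa$ is the exact rate of \citet[Proposition~2.8]{bdr}, provided $M$ is also the essential supremum of $W$. The next result, proved in Appendix~\ref{app:sharp}, shows that $\kappa$ is attained for every finite value of $\tsep$, whatever the transform $\T$.

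\begin{proposition}
\label{prop:sharp}
Let $m(x,\cdot)=(1-\varepsilon)\delta_x+\varepsilon\rho$ with $\varepsilon\in(0,1]$, so that $\tsep=\trel=2/\varepsilon-1$. Suppose that $M<\infty$ is the $\rho$-essential supremum of $W$. Then $\sup_y\tv{P^nQ(y,\cdot)-\pi}=\kappa^n$ for all $n$, and
\[
\lim_{N\to\infty}N\kappa=M\tsep,\qquad
\Gap(P)\le1-\kappa\le\frac{2N}{N+M\trel},
\]
where $\Gap(P)$ is the spectral gap of $P$ in $L^2(\tpi)$.
\end{proposition}

Theorem~\ref{thm:uniform} is informative only for uniformly ergodic proposal kernels. This restriction cannot be removed, even for $M$ close to $1$.

\begin{theorem}
\label{thm:necessary}
Suppose that $\tv{m^k(x,\cdot)-\rho}\to0$ for $\rho$-almost every $x$, and that $m$ cannot be made uniformly ergodic by changing it on a $\rho$-null set. Take the trivial orbit. For every $M_0>1$, there is a positive likelihood with $M\le M_0$ such that $\Gap(P)=0$ for all $N\ge2$.
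\end{theorem}

The proof is in Appendix~\ref{app:necessary}. A reversible chain without a spectral gap is not geometrically ergodic \citep{rr,rt}. Up to null sets, an ergodic proposal kernel therefore falls in one of two cases. Either all bounded weights give uniform ergodicity for large $N$, or some bounded weight fails to give geometric ergodicity for any $N$.

\section{Spectral gap of NEO-MCMC}
The time $\tsep$ is governed by the worst starting point of $m$ and can be far larger than $\trel$. We now show that the worst starting point only sets a minimal length for the pool. Beyond that length, the spectral gap is controlled by $\trel$. In this section $N\ge4$ and $t=\lfloor N/4\rfloor$.

\begin{theorem}
\label{thm:gap}
Suppose that $M<\infty$ and $\Delta_t\le1/4$. Then
\[
\Gap(P)\ge\max\Big\{\frac{N}{512\,(N+M\trel)},\ 1-\frac{24M\trel}{N}-\Delta_t\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}. By Proposition~\ref{prop:sharp}, the first bound is optimal up to a universal factor. It allows $N$ to be much smaller than $M$, in which case the total weight of the pool need not concentrate. The proof treats pools of large total weight by a variance bound, and pools of small total weight by using the moves between distant indices.

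\begin{remark}
The condition $\Delta_{\lfloor N/4\rfloor}\le1/4$ cannot be relaxed to $\Delta_{16N}\le1/4$. Partition $\R^d$ into cells $A_0,\dots,A_N$ with $\rho(A_k)\propto2^{-k}$. Let $m$ decrease the cell index by one with probability $1/2$ and increase it by one with probability $1/4$, keeping it unchanged otherwise or when the move is impossible, and then draw from $\rho$ conditioned on the resulting cell. This kernel is reversible. Copies driven by the same randomness have all coalesced when the one started in $A_N$ reaches $A_0$, which takes at most $4N$ steps on average. Thus $\Delta_{16N}\le1/4$. With the trivial orbit and $\lik=\one_{A_0\cup A_N}$ we have $M\le2$, but no pool meets both $A_0$ and $A_N$, so $\Gap(P)=0$.
\end{remark}

Theorem~\ref{thm:necessary} excludes a general lower bound on $\Gap(P)$ when only $\lambda<1$ is known. Convergence at the speed of Theorem~\ref{thm:gap} nevertheless persists, down to a level that is exponentially small in $N$ for bounded weights. Unbounded weights add one tail term.

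\begin{theorem}
\label{thm:warm}
Suppose that $\lambda<1$, and let $\mu$ be a probability measure with $\mu\le H\tpi$. For all $K\ge1$ and $n\ge0$,
\[
\tv{\mu P^{2n}Q-\pi}\le H\Big\{\Big(1-\frac{N}{512\,(N+2K\trel)}\Big)^n+3K\lambda^{t}+\rho\big((W-K)_+\big)\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:warm}. If $M<\infty$, take $K=M$. An accuracy $\eta\le1/2$ is then reached in $O(\{1+M\trel/N\}\log(H/\eta))$ iterations, provided $N$ exceeds a universal multiple of $\trel\log(MH/\eta)$. If $M=\infty$, the last term still tends to zero as $K\to\infty$, and it is at most $\rho(W^2)/(4K)$.

\section{Applications}
\paragraph{Autoregressive proposals}
Let $\rho=\mathrm{N}(0,\sigma^2\mathrm{Id})$ and
\begin{equation}
\label{eq:ar}
m(x,\cdot)=\mathrm{N}\big(\alpha x,\sigma^2(1-\alpha^2)\mathrm{Id}\big),\qquad\alpha\in(0,1).
\end{equation}
Here $\lambda=\alpha$, so Theorem~\ref{thm:warm} applies in every dimension. The kernel is not uniformly ergodic, so Theorem~\ref{thm:necessary} applies too. The following result identifies the worst-case behavior for fixed $N$ and large $n$.

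\begin{theorem}
\label{thm:ar}
Let $m$ be given by \eqref{eq:ar}, let $N\ge2$ and $p\in(1,\infty]$, and define $\theta>0$ by
\begin{equation}
\label{eq:theta}
\frac{\theta}{1+\theta}=\Big(1-\frac1p\Big)\big(1-\alpha^{2(N-1)}\big).
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $W\in L^p(\rho)$ and $0<\vartheta<\theta$. There is a constant $C$, depending only on $\vartheta,p,\alpha,N$ and $\|W\|_{L^p(\rho)}$, such that $\tv{\mu P^nQ-\pi}\le CHn^{-\vartheta}$ for all $n\ge1$ and all probability measures $\mu\le H\tpi$. Moreover, $\tv{P^nQ(y,\cdot)-\pi}=O(n^{-\vartheta})$ for every $y$ with $W(y)>0$.
\item In every dimension there is a positive likelihood $\lik\in L^p(\rho)$ such that, with the trivial orbit and for every $y$,
\[
\limsup_{n\to\infty}\frac{\log\tv{P^nQ(y,\cdot)-\pi}}{\log n}=-\theta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ar}. For bounded weights, $\theta=\alpha^{-2(N-1)}-1$ grows exponentially with $N$. The values $\alpha=0.99$ and $N=10$ of \citet{thin} give $\theta\approx0.198$; this is a worst case over likelihoods and does not describe their particular benchmarks. As $\alpha\to0$ with $p<\infty$, $\theta$ tends to $p-1$, the exponent obtained for the independence sampler by \citet{djkw}.

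\paragraph{Refreshed proposals}
Let $m_0$ be any $\rho$-reversible kernel with finite relaxation time $\trel^0$, defined as in \eqref{eq:times}. For $N\ge4$ and $t=\lfloor N/4\rfloor$, put
\[
m(x,\cdot)=(1-\varepsilon)m_0(x,\cdot)+\varepsilon\rho,\qquad\varepsilon=1-4^{-1/t}.
\]
A pool then contains on average $(N-1)\varepsilon\le6\log4<9$ refreshments from $\rho$. Since $m^k\ge\{1-(1-\varepsilon)^k\}\rho$, we have $\Delta_t\le s_t\le1/4$, and clearly $\trel\le\trel^0$. If $M<\infty$, Theorems~\ref{thm:uniform} and~\ref{thm:gap} show that $P$ is uniformly ergodic and that
\[
\Gap(P)\ge\frac{N}{512\,(N+M\trel^0)}.
\]
For the kernel \eqref{eq:ar}, $\trel^0=(1+\alpha)/(1-\alpha)$.

\section{Conclusion}
The rate \eqref{eq:source} does not require independent proposals. With a reversible proposal kernel, the pool is worth $\Neff$ independent points for uniform convergence, and of order $N/\trel$ for the spectral gap once $N$ is at least four times the mixing time. Without uniform ergodicity of the proposal kernel, geometric convergence can fail, and for autoregressive proposals the worst-case exponent is given by \eqref{eq:theta}. The numerical constants in Theorems~\ref{thm:gap} and~\ref{thm:warm} have not been optimized. As in \citet{thin}, the transform enters the bounds only through $W$, and we have not addressed how much a good choice of $\T$ reduces $M$ or the moments of $W$.

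\appendix
\section{Proofs}
\subsection{Additional notation}
We write $\E_y$ for the expectation over one iteration of Algorithm~\ref{alg} started at $y$. Under $\E_\rho$, $X^{1:N}$ is a Markov chain with kernel $m$ and $X^1\sim\rho$. Set $W_i=W(X^i)$, $f_i=f(X^i)$ and $S=\sum_iW_i$. The norms $\|\cdot\|_p$ are those of $L^p(\rho)$.

By reversibility, the law of the stationary chain given $X^i=y$ is the law of the pool started at $y$ given $I=i$. Hence, for $\Psi\ge0$,
\begin{equation}
\label{eq:palm}
\int\tpi(\rmd y)\,\E_y[\Psi(I,X^{1:N})]=\frac1N\sum_{i=1}^N\E_\rho[W_i\Psi(i,X^{1:N})].
\end{equation}
It follows that
\begin{equation}
\label{eq:form}
\tpi(f\,Pg)=\frac1N\,\E_\rho\Big[\frac{(\sum_iW_if_i)(\sum_jW_jg_j)}{S}\Big].
\end{equation}
Thus $P$ is $\tpi$-reversible and $0\preceq P\preceq\mathrm{Id}$ on $L^2(\tpi)$, as in the independent case \citep{alv,lv}. Let $\Dir(f)=\tpi(f^2)-\tpi(f\,Pf)$, so that $\Gap(P)$ is the infimum of $\Dir(f)/\Var_{\tpi}(f)$ over bounded $f$ of positive variance. By \eqref{eq:form}, $N\Dir(f)=\E_\rho[D(f)]$, where
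\begin{equation}
\label{eq:D}
D(f)=\sum_iW_if_i^2-\frac{(\sum_iW_if_i)^2}{S}
=\min_{c\in\R}\sum_iW_i(f_i-c)^2
=\frac1S\sum_{i<j}W_iW_j(f_i-f_j)^2 .
\end{equation}
The middle expression shows that $D(f)$ is nondecreasing in each $W_i$.

We use two standard facts from the theory of weak Poincar\'e inequalities \citep[see][]{alpw}. First, since $P^2\preceq P$,
\begin{equation}
\label{eq:decrease}
\Var_{\tpi}(Pf)\le\Var_{\tpi}(f)-\Dir(f).
\end{equation}
Second, if $\mu=h\tpi$ with $h\le H$, then $\mu P^{2n}(A)-\tpi(A)=\Cov_{\tpi}(P^nh,P^n\one_A)$, whence
\begin{equation}
\label{eq:duality}
\tv{\mu P^{2n}-\tpi}\le H\sup_{0\le f\le1}\Var_{\tpi}(P^nf).
\end{equation}
Finally, $\tv{\mu P^nQ-\pi}\le\tv{\mu P^n-\tpi}$ because $\tpi Q=\pi$, so all upper bounds are proved for the chain $(Y_n)$. Their proofs use only that $W\ge0$, $\rho(W)=1$ and, where relevant, $W\le M$.

\subsection{Proof of Lemma~\ref{lem:times}}
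\label{app:times}
We start with an overlap estimate that is also needed for Theorem~\ref{thm:gap}.

\begin{lemma}
\label{lem:overlap}
Consider indices $i<k<j$ of a stationary chain with kernel $m$. There are $[0,1]$-valued functions $\phi^-$ of $(X^i,X^k)$ and $\phi^+$ of $(X^j,X^k)$ such that, for all bounded $g\ge0$ and $F\ge0$,
\begin{gather}
\E_\rho[\phi^+g(X^j)\mid X^l,\,l\le k]\le\rho(g),\qquad
\E_\rho[\phi^-g(X^i)\mid X^l,\,l\ge k]\le\rho(g),\label{eq:overlap1}\\
\E_\rho[\phi^-\phi^+F(X^i,X^j)]\ge(1-\Delta_{k-i}-\Delta_{j-k})\,(\rho\otimes\rho)(F).\label{eq:overlap2}
\end{gather}
\end{lemma}
\begin{proof}
The measure $\Pi_r(\rmd y,\rmd u)=\rho(\rmd y)m^r(y,\rmd u)$ is symmetric. Let $h_r$ and $\phi_r$ be the densities of $\Pi_r\wedge(\rho\otimes\rho)$ with respect to $\rho\otimes\rho$ and $\Pi_r$. Both take values in $[0,1]$. For every Borel set $A$, the positive part of $\rho\otimes\rho-\Pi_r$ gives mass at most $\Delta_r\rho(A)$ to $A\times\R^d$. Therefore $\int h_r(y,u)\rho(\rmd u)\ge1-\Delta_r$ for almost every $y$. By symmetry of $\Pi_r$, for almost every $u$,
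\[
\phi_r(y,u)\,m^r(u,\rmd y)=h_r(y,u)\,\rho(\rmd y)\le\rho(\rmd y).
\]
Put $\phi^-=\phi_{k-i}(X^i,X^k)$ and $\phi^+=\phi_{j-k}(X^j,X^k)$. The Markov property and reversibility give \eqref{eq:overlap1}. They also show that the left side of \eqref{eq:overlap2} equals
\[
\iiint F(y,z)\,h_{k-i}(y,u)\,h_{j-k}(z,u)\,\rho(\rmd u)\rho(\rmd y)\rho(\rmd z).
\]
We conclude with $hh'\ge h+h'-1$, valid for $h,h'\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:times}]
We can write $m^k=(1-s_k)\rho+s_k\tilde m$ for a Markov kernel $\tilde m$ preserving $\rho$. This gives $\Delta_k\le s_k$ and, since $m$ is self-adjoint, $\lambda^k\le s_k$. For the other inequality we may assume $\Delta_k\le1/3$. By \eqref{eq:overlap2}, $\Pi_{2k}\ge(1-2\Delta_k)\rho\otimes\rho$. Hence $m^{2k}(x,\cdot)\ge(1-2\Delta_k)\rho$ for all $x$ in a set $G$ with $\rho(G)=1$. For every $x\in\R^d$ we have $m^k(x,G)\ge1-\Delta_k$, so
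\[
m^{3k}(x,\cdot)\ge(1-\Delta_k)(1-2\Delta_k)\rho\ge(1-3\Delta_k)\rho .
\]
The last assertion follows because $\Delta_k$ decays geometrically when $m$ is uniformly ergodic.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}
\label{app:uniform}
\emph{Step 1: a stationary time whose law does not depend on the starting point.}
We follow the construction of \citet{ad}. Fix $y$ and let $(\xi_k)_{k\ge0}$ be a chain with kernel $m$ and $\xi_0=y$. The measures $\nu_k=m^k(y,\cdot)-(1-s_k)\rho$ are nonnegative, $\nu_0=\delta_y$, and
\[
\nu_{k-1}m=\nu_k+(s_{k-1}-s_k)\rho .
\]
Let $\psi_k\in[0,1]$ be a density of $(s_{k-1}-s_k)\rho$ with respect to $\nu_{k-1}m$. Using auxiliary randomness, stop at time $k\ge1$ with probability $\psi_k(\xi_k)$ if no stop has occurred before, and call the resulting time $R$. By induction on $k$,
\[
\PP(R>k,\ \xi_k\in\cdot)=\nu_k,\qquad\PP(R=k,\ \xi_k\in\cdot)=(s_{k-1}-s_k)\rho .
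\]
So $\PP(R>k)=s_k$ and, given $R=k$, the chain $(\xi_{k+l})_{l\ge0}$ is stationary.

\emph{Step 2: minorization.}
Generate the pool from two independent copies $(\xi^\pm,R^\pm)$, independent of $I$, by $X^{I\pm k}=\xi_k^\pm$. Call the index $j$ \emph{outer} if $j\le I-R^-$ or $j\ge I+R^+$. There are $n^-$ outer indices on the left and $n^+$ on the right. Given $(I,R^-,R^+)$, they carry two independent stationary chains. Thus the joint law of $(I,R^-,R^+)$ and the outer points is the one used in \eqref{eq:kappa}, and does not depend on $y$. The outer points have total weight $V$, so
\begin{equation}
\label{eq:Sbar}
S\le\bar S:=M\ell+V .
\end{equation}
Consequently
\[
P(y,A)\ge\E\Big[\bar S^{-1}\sum_{j\text{ outer}}W_j\one_A(X^j)\Big].
\]
The right side is a measure in $A$ that does not depend on $y$ and has mass $\E[V/\bar S]=1-\kappa$. Hence $P$ contracts the total variation distance between probability measures by the factor $\kappa$. Since $\tpi P=\tpi$, we get $\tv{P^n(y,\cdot)-\tpi}\le\kappa^n$.

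\emph{Step 3: the first bound in \eqref{eq:main}.}
Let $\tau_n=n^{-1}\sum_{i,j\le n}s_{|i-j|}=1+2\sum_{k\ge1}(1-k/n)_+s_k$. This is nondecreasing in $n$, and $\tau_N=N/\Neff$. Given $I$, the index $j$ fails to be outer with probability $s_{|j-I|}$. Therefore
\begin{equation}
\label{eq:ell}
\E[\ell\mid I]=\sum_{j=1}^Ns_{|j-I|}\le\tsep,\qquad\E[\ell]=\tau_N .
\end{equation}
Since $m^kW\le1+(M-1)s_k$, a stationary chain satisfies, for $n\le N$,
\[
\E\Big[\Big(\sum_{k=1}^nW(\zeta^\pm_k)\Big)^2\Big]\le n^2+(M-1)n\tau_N .
\]
The two sides of the pool are conditionally independent, so
\[
\E[V\mid I,R^\pm]=N-\ell,\qquad
\E[V^2\mid I,R^\pm]\le(N-\ell)^2+(M-1)(N-\ell)\tau_N .
\]
It follows that $\E[V]=N-\tau_N$ and
\[
\E[V\bar S]\le\E\big[(N-\ell)\{N+(M-1)(\ell+\tau_N)\}\big]\le(N-\tau_N)\{N+2(M-1)\tau_N\},
\]
where the last step is Jensen's inequality for a concave function of $\ell$. If $\tau_N=N$ there is nothing to prove. Otherwise the Cauchy--Schwarz inequality gives
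\[
1-\kappa=\E[V/\bar S]\ge\frac{\E[V]^2}{\E[V\bar S]}\ge\frac{N-\tau_N}{N+2(M-1)\tau_N}=\frac{\Neff-1}{2M+\Neff-2}.
\]

\emph{Step 4: the second bound in \eqref{eq:main}.}
In the representation \eqref{eq:kappa},
\[
\bar S=MN-\sum_{k=1}^{n^-}\{M-W(\zeta_k^-)\}-\sum_{k=1}^{n^+}\{M-W(\zeta_k^+)\}.
\]
For fixed $(I,\zeta^-,\zeta^+)$, therefore, $\ell$ is a nondecreasing and $1/\bar S$ a nonincreasing function of the independent variables $R^-$ and $R^+$. Their conditional covariance is nonpositive, by Chebyshev's association inequality applied to each variable in turn. With \eqref{eq:ell}, this yields
\[
\kappa=M\,\E[\ell/\bar S]\le M\tsep\,\E[1/\bar S].
\]
By \eqref{eq:Sbar}, $\E[1/\bar S]\le\E_y[1/S]$ for every $y$ with $W(y)>0$. Integrating against $\tpi$ and using \eqref{eq:palm}, we obtain
\[
\E[1/\bar S]\le\frac1N\sum_{i=1}^N\E_\rho[W_i/S]\le\frac1N ,
\]
which completes the proof.\qed

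\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
Here $s_k=(1-\varepsilon)^k$ and $\lambda=1-\varepsilon$. The pool can be generated by cutting each of the $N-1$ edges $\{j,j+1\}$ independently with probability $\varepsilon$. The block containing $I$ takes the value $y$, and each other block takes an independent value drawn from $\rho$. The size of the block of $I$ and the total weight of the other blocks have the joint law of $(\ell,V)$. So, if $W(y)>0$,
\[
P(y,\{y\})=\E\Big[\frac{W(y)\ell}{W(y)\ell+V}\Big],
\]
which increases to $\kappa$ as $W(y)\uparrow M$. The measure $Q(y,\cdot)$ has finite support and $\pi$ has no atoms, so $\tv{P^nQ(y,\cdot)-\pi}\ge P(y,\{y\})^n$. Together with Theorem~\ref{thm:uniform}, this proves the first claim.

For a Borel set $A$ with $0<\tpi(A)<1$,
\[
\frac{\Dir(\one_A)}{\Var_{\tpi}(\one_A)}=\frac{\int_AP(y,A^c)\,\tpi(\rmd y)}{\tpi(A)\tpi(A^c)}\le\frac{1-\inf_{y\in A}P(y,\{y\})}{\tpi(A^c)}.
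\]
Taking $A\subset\{W>M-\eta\}$ with $\tpi(A)\le\eta$ and letting $\eta\downarrow0$ gives $\Gap(P)\le1-\kappa$.

Since $\E[V\mid\ell]=N-\ell$, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\kappa\ge\E\Big[\frac{M}{M-1+N/\ell}\Big]\ge\frac{M}{M-1+\E[N/\ell]}.
\end{equation}
Averaging over $I$ shows that $\E[N/\ell]$ is the expected number of blocks, $1+(N-1)\varepsilon$. As $\varepsilon\le2/\trel$, we find
\[
1-\kappa\le\frac{(N-1)\varepsilon}{M+(N-1)\varepsilon}\le\frac{2N}{N+M\trel}.
\]
Finally, realize $I$ as $\lceil NU\rceil$ with $U$ uniform on $(0,1)$. As $N\to\infty$, $\ell$ converges almost surely to $R^-+R^+-1$, whose mean is $\tsep$. The first inequality in \eqref{eq:jensen} and Fatou's lemma give $\liminf N\kappa\ge M\tsep$. The reverse inequality is contained in \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:necessary}}
\label{app:necessary}
Write $\Delta_k(x)=\tv{m^k(x,\cdot)-\rho}$. This is nonincreasing in $k$.

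\emph{Step 1: the essential supremum of $\Delta_k(\cdot)$ is $1$ for every $k\ge1$.}
This is Doeblin's classical argument. Suppose that $G_0=\{x:\Delta_k(x)\le1-\varepsilon\}$ has full measure for some $\varepsilon\in(0,1)$. The set $G=\{x:m^j(x,G_0)=1\text{ for all }j\ge0\}$ is absorbing, has full measure and lies in $G_0$. Redefine $m(x,\cdot)=\rho$ for $x\notin G$, so that $\Delta_k(x)\le1-\varepsilon$ everywhere. Choose $n$ such that $C=\{x:\Delta_n(x)\le1/4\}$ satisfies $\rho(C)\ge1-\varepsilon/2$. Then $m^k(x,C)\ge\varepsilon/2$ for all $x$. Hence $m^{k+n}(x,\cdot)\ge(\varepsilon/2)\mu_x$ for a probability measure $\mu_x$ with $\tv{\mu_x-\rho}\le1/4$. It follows that $\tv{m^{k+n}(x,\cdot)-m^{k+n}(x',\cdot)}\le1-\varepsilon/4$ for all $x,x'$. The modified kernel is thus uniformly ergodic, contrary to the assumption.

\emph{Step 2: small sets that retain the pool.}
We claim that for all $N\ge2$ and $\varepsilon\in(0,1)$ there are Borel sets $A\subset C$ with
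\begin{equation}
\label{eq:trap}
\rho(A)>0,\qquad\rho(C)\le\varepsilon,\qquad m^j(x,C^c)\le\varepsilon/N\quad(x\in A,\ 1\le j<N).
\end{equation}
By Step~1, the set where $\Delta_{N-1}(x)>1-\varepsilon/N$ has positive measure. For each $x$ in it, there are sets $C_1,\dots,C_{N-1}$, in a fixed countable algebra generating the Borel sets, with $m^j(x,C_j)-\rho(C_j)>1-\varepsilon/N$. By countability, one such tuple serves for all $x$ in a set $A$ of positive measure. Shrink $A$ so that $0<\rho(A)\le\varepsilon/N$, and put $C=A\cup C_1\cup\dots\cup C_{N-1}$.

\emph{Step 3: a category argument.}
Equip $\mathcal{L}=\{\lik:0\le\lik\le1,\ \rho(\lik)>1/M_0\}$ with the $L^1(\rho)$ distance. It is a nonempty open subset of a complete metric space, so Baire's theorem holds in it. Every $\lik\in\mathcal{L}$ has $M\le M_0$. For $N\ge2$ and $\eta>0$, let $\mathcal{O}_{N,\eta}$ be the set of $\lik\in\mathcal{L}$ for which some Borel set $A$ satisfies $\Dir(\one_A)<\eta\,\pi(A)\pi(A^c)$. This set is open. Indeed, by \eqref{eq:D},
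\[
\Dir(\one_A)=\frac1{N\rho(\lik)}\,\E_\rho\Big[\min_{c\in[0,1]}\sum_i\lik(X^i)\{\one_A(X^i)-c\}^2\Big]
\]
is continuous in $\lik$, and so is $\pi(A)$.

To see that it is dense, take $\lik\in\mathcal{L}$, choose $A,C$ as in \eqref{eq:trap} and put $\lik'=\lik\one_{C^c}+\one_A$. Then $\|\lik-\lik'\|_1\le\varepsilon$. For the likelihood $\lik'$, the chain can leave $A$ only if the pool meets $C^c$, which has probability at most $\varepsilon$. So $\Dir(\one_A)\le\varepsilon\pi(A)$, while $0<\pi(A)\le\varepsilon/\rho(\lik')$. Thus $\lik'\in\mathcal{O}_{N,\eta}$ for small $\varepsilon$.

The sets $\{\lik\in\mathcal{L}:\rho(\lik=0)<\eta\}$ are also dense, as is seen from $\max(\lik,u)$ with $u\downarrow0$. They are open because $\rho(\lik'=0)\le\rho(\lik\le u)+\|\lik-\lik'\|_1/u$ for all $u>0$. By Baire's theorem, some $\lik$ belongs to all these sets, for all $N\ge2$ and all rational $\eta>0$. After a change on a null set it is positive everywhere, and it has $\Gap(P)=0$ for every $N$.\qed

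\subsection{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}
Assume that $M<\infty$ and $\lambda<1$. Let $f$ be bounded with $\tpi(f)=0$, and put $v=\tpi(f^2)$. For a stationary chain, the variance of $\sum_{i\le n}g(X^i)$ is at most $n\trel\,\rho(g^2)$. Applied to $g=Wf$ and $g=W$, this gives
\begin{equation}
\label{eq:variance}
\E_\rho\Big[\Big(\sum_iW_if_i\Big)^2\Big]\le NM\trel\,v,\qquad\E_\rho[S^2]\le N(N+M\trel).
\end{equation}
Define $B=8(N+2M\trel)$ and
\[
F(y,z)=W(y)W(z)\{f(y)-f(z)\}^2,\qquad F_{ij}=F(X^i,X^j),\qquad
b_i=\E_\rho\big[W_i(f_i^2+v)\one_{\{S>B\}}\big].
\]
Note that
\begin{equation}
\label{eq:Fint}
\int F(y,z)\rho(\rmd z)=W(y)\{f(y)^2+v\},\qquad(\rho\otimes\rho)(F)=2v .
\end{equation}
The following lemma reduces the Poincar\'e inequality to an estimate for one pair of distant indices.

\begin{lemma}
\label{lem:pairs}
Suppose that, whenever $j-i\ge2t$,
\begin{equation}
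\label{eq:pairs}
\E_\rho\big[F_{ij}\one_{\{S\le2B\}}\big]\ge v-b_i-b_j .
\end{equation}
Then $\Dir(f)\ge Nv/\{512(N+M\trel)\}$.
\end{lemma}
\begin{proof}
By the first expression in \eqref{eq:D}, $\one_{\{S>B\}}\sum_iW_if_i^2\le D(f)+(\sum_iW_if_i)^2/B$. Also $S\one_{\{S>B\}}\le S^2/B$. With \eqref{eq:variance}, we get
\[
\sum_ib_i\le N\Dir(f)+\frac{N(N+2M\trel)}{B}\,v=N\{\Dir(f)+v/8\}.
\]
Let $N'=N-2t\ge N/2$. There are $N'(N'+1)/2$ pairs with $j-i\ge2t$. The index $i$ belongs to $(N-i-2t+1)_++(i-2t)_+\le N'$ of them. By the last expression in \eqref{eq:D} and by \eqref{eq:pairs},
\[
2BN\Dir(f)\ge\sum_{j-i\ge2t}\E_\rho\big[F_{ij}\one_{\{S\le2B\}}\big]\ge\frac{N'^2}{2}v-N'N\{\Dir(f)+v/8\}.
\]
Dividing by $N'N$ and using $N'\ge N/2$, we obtain $(4B/N+1)\Dir(f)\ge v/8$. That is, $\Dir(f)\ge Nv/(264N+512M\trel)$.
\end{proof}

For a pair with $j-i\ge2t$, put $k=i+t$. Let $\chi^-$ and $\chi^+$ be the indicators of the events $\{\sum_{l\le k}W_l>B\}$ and $\{\sum_{l\ge k}W_l>B\}$. Then
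\begin{equation}
\label{eq:chi}
\one_{\{S\le2B\}}\ge1-\chi^--\chi^+,\qquad\chi^\pm\le\one_{\{S>B\}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Lemma~\ref{lem:times} gives $\lambda^{3t}\le3/4$, so $\lambda<1$. Take $\phi^\pm$ from Lemma~\ref{lem:overlap}. By \eqref{eq:chi},
\[
\one_{\{S\le2B\}}\ge\phi^-\phi^+-\phi^+\chi^--\phi^-\chi^+ .
\]
Both $k-i$ and $j-k$ are at least $t$, so \eqref{eq:overlap2} and \eqref{eq:Fint} give $\E_\rho[F_{ij}\phi^-\phi^+]\ge(1-2\Delta_t)2v\ge v$. Conditioning on $X^{1:k}$ and using \eqref{eq:overlap1} and \eqref{eq:Fint},
\[
\E_\rho[F_{ij}\phi^+\chi^-]\le\E_\rho[W_i(f_i^2+v)\chi^-]\le b_i .
\]
In the same way, $\E_\rho[F_{ij}\phi^-\chi^+]\le b_j$. This proves \eqref{eq:pairs}, and Lemma~\ref{lem:pairs} gives the first bound.

For the second bound, split \eqref{eq:form} according to whether $S\ge N/8$. Using \eqref{eq:variance} on this event and $(\sum_iW_if_i)^2\le S\sum_iW_if_i^2$ on its complement, we get
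\[
\tpi(f\,Pf)\le\frac{8M\trel}{N}v+\frac1N\sum_i\E_\rho\big[W_if_i^2\,\PP_\rho(S<N/8\mid X^i)\big].
\]
On one side of $i$, the number $n$ of indices at distance at least $t$ from $i$ satisfies $n\ge(N-1)/2-t+1\ge N/4$. Given $X^i$, the law of the corresponding points is within total variation distance $\Delta_t$ of that of a stationary chain. For a stationary chain, Chebyshev's inequality shows that $n$ consecutive weights sum to less than $n/2$ with probability at most $4M\trel/n$. Hence $\PP_\rho(S<N/8\mid X^i)\le\Delta_t+16M\trel/N$, and $\tpi(f\,Pf)\le(24M\trel/N+\Delta_t)v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:warm}}
\label{app:warm}
\emph{Step 1: bounded weights.}
Suppose that $W\le M<\infty$ and that $f$ takes values in an interval of length $1$. We claim that
\begin{equation}
\label{eq:wpi}
\Var_{\tpi}(f)\le\frac{512(N+M\trel)}{N}\,\Dir(f)+3M\lambda^t .
\end{equation}
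Center $f$ and use the notation of Appendix~\ref{app:gap}. Let $j-i\ge2t$, $k=i+t$, and let $\chi$ be a $[0,1]$-valued function of $X^{1:k}$. For $g,h\in L^2(\rho)$, the Markov property gives
\[
\big|\E_\rho[\chi\,g(X^i)\{h(X^j)-\rho(h)\}]\big|\le\|g\|_2\,\|m^{j-k}h-\rho(h)\|_2\le\lambda^t\|g\|_2\|h\|_2 .
\]
Let $\bar f$ be a translate of $f$ with $|\bar f|\le1/2$. Then
\[
F=(W\bar f^2)\otimes W-2(W\bar f)\otimes(W\bar f)+W\otimes(W\bar f^2).
\]
Applying the previous bound to each term, with $\|W\|_2^2\le M$ and \eqref{eq:Fint}, we find
\[
\big|\E_\rho[\chi F_{ij}]-\E_\rho[\chi W_i(f_i^2+v)]\big|\le M\lambda^t .
\]
Use this for $\chi=1$ and $\chi=\chi^-$, and use its time reversal for $\chi^+$. By \eqref{eq:chi},
\[
\E_\rho\big[F_{ij}\one_{\{S\le2B\}}\big]\ge2v-b_i-b_j-3M\lambda^t .
\]
If $v\ge3M\lambda^t$, then \eqref{eq:pairs} holds and Lemma~\ref{lem:pairs} gives \eqref{eq:wpi}. Otherwise \eqref{eq:wpi} is immediate.

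\emph{Step 2: truncation.}
Now let $W$ be arbitrary and $0\le f\le1$. Put $z=\rho(W\wedge K)$, so that $1-z=\rho((W-K)_+)$, and
\[
\gamma=\frac{N}{512(N+2K\trel)},\qquad e_K=3K\lambda^t+1-z .
\]
We claim that $\Var_{\tpi}(f)\le\Dir(f)/\gamma+e_K$. This is clear if $z<1/2$. Otherwise $W'=(W\wedge K)/z$ is a probability density with respect to $\rho$, bounded by $K/z\le2K$. Let $\tpi'$ and $\Dir'$ be the associated measure and Dirichlet form. The monotonicity noted after \eqref{eq:D} gives $z\Dir'(f)\le\Dir(f)$. Applying \eqref{eq:wpi} to $W'$, we obtain
\[
\Var_{\tpi}(f)\le\tpi\big(\{f-\tpi'(f)\}^2\big)\le z\Var_{\tpi'}(f)+1-z\le\Dir(f)/\gamma+e_K .
\]

\emph{Step 3: iteration.}
Let $v_n=\Var_{\tpi}(P^nf)$. Since $0\le P^nf\le1$, Step~2 and \eqref{eq:decrease} give $v_{n+1}-e_K\le(1-\gamma)(v_n-e_K)$. Hence $v_n\le(1-\gamma)^n+e_K$, and \eqref{eq:duality} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:ar}}
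\label{app:ar}
By scaling we may take $\sigma=1$. Put $\beta=\alpha^{N-1}$, so that $m^{N-1}(x,\cdot)=\mathrm{N}(\beta x,(1-\beta^2)\mathrm{Id})$. We use the Gaussian reverse hypercontractive inequality of \citet{borell}; see also \citet{mos}. It states that if $r>0$, $u\in(0,1)$ and $\beta^2\le(1-u)/(1+r)$, then every bounded measurable $g\ge0$ satisfies
\begin{equation}
\label{eq:borell}
\rho\big((m^{N-1}g)^{-r}\big)^{-1/r}\ge\rho(g^u)^{1/u}.
\end{equation}

\begin{proof}[Proof of (a)]
Define $r>0$ by $(1-1/p)\,r/(1+r)=\vartheta/(1+\vartheta)$. Since $\vartheta<\theta$, this is possible and $r/(1+r)<1-\beta^2$. Thus
\begin{equation}
\label{eq:exponents}
u:=1-\beta^2(1+r)\in(0,1),\qquad\frac{1+\vartheta}{p}+\frac{\vartheta}{r}=1 .
\end{equation}
Let $A=\{W\ge1/2\}$. From $1/2\le\rho(W\one_A)\le\|W\|_p\,\rho(A)^{1-1/p}$ we get $\rho(A)\ge a:=(2\|W\|_p)^{-1/(1-1/p)}$.

Let $0\le f\le1$, and let $c\in[0,1]$ be a median of $f$ under $\rho(\cdot\mid A)$. The sets $A_-=A\cap\{f\le c\}$ and $A_+=A\cap\{f\ge c\}$ have $\rho$-measure at least $a/2$. Define
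\[
q(y)=\min\{m^{N-1}(y,A_-),\,m^{N-1}(y,A_+)\}>0,\qquad G=(1+2W)/q .
\]
By \eqref{eq:borell}, $\rho(q^{-r})\le2(a/2)^{-r/u}$. H\"older's inequality and \eqref{eq:exponents} then give
\[
\tpi(G^\vartheta)\le\rho\big((1+2W)^{1+\vartheta}q^{-\vartheta}\big)\le(1+2\|W\|_p)^{1+\vartheta}\{2(a/2)^{-r/u}\}^{\vartheta/r}=:C_1 .
\]
The constant $C_1$ depends on neither $f$ nor $d$.

Keeping only the terms $i=1$ and $i=N$ in the middle expression of \eqref{eq:D}, we have
\[
N\Dir(f)\ge\E_\rho\Big[\frac{W_1W_N}{W_1+W_N}(f_1-f_N)^2\Big].
\]
Restrict the expectation to the event where either $f_1\ge c$ and $X^N\in A_-$, or $f_1<c$ and $X^N\in A_+$. On this event $|f_1-f_N|\ge|f_1-c|$ and $W_N/(W_1+W_N)\ge1/(1+2W_1)$. Its conditional probability given $X^1$ is at least $q(X^1)$. Hence $N\Dir(f)\ge\tpi((f-c)^2/G)$. By H\"older's inequality and $|f-c|\le1$,
\[
\Var_{\tpi}(f)\le\tpi\big((f-c)^2\big)\le\tpi\big((f-c)^2/G\big)^{\vartheta/(1+\vartheta)}\,\tpi(G^\vartheta)^{1/(1+\vartheta)} .
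\]
We have proved that $\Var_{\tpi}(f)^{1+1/\vartheta}\le C_2\,\Dir(f)$, with $C_2=NC_1^{1/\vartheta}$.

Let $v_n=\Var_{\tpi}(P^nf)$. By \eqref{eq:decrease}, $v_n-v_{n+1}\ge v_n^{1+1/\vartheta}/C_2$. As long as $v_{n+1}>0$, convexity of $x\mapsto x^{-1/\vartheta}$ gives $v_{n+1}^{-1/\vartheta}-v_n^{-1/\vartheta}\ge1/(\vartheta C_2)$. So $v_n\le(\vartheta C_2/n)^\vartheta$. The first claim follows from \eqref{eq:duality}, since $\tv{\mu P^n-\tpi}$ is nonincreasing in $n$.

Now fix $y$ with $W(y)>0$. Write $P(y,\cdot)=\omega\delta_y+(1-\omega)\mu$, where $\omega=\PP_y(J=I)$. We have $\omega<1$ because $m(y,\cdot)$ is equivalent to $\rho$. Since $S\ge W(y)$,
\[
(1-\omega)\mu(\rmd z)\le\frac{2W(z)}{W(y)}\sum_{k=1}^{N-1}m^k(y,\rmd z).
\]
Each $m^k(y,\cdot)$ is Gaussian with covariance $(1-\alpha^{2k})\mathrm{Id}$, and so has a bounded density with respect to $\rho$. Therefore $\mu\le H\tpi$ for some finite $H$. Decomposing according to the first iteration at which $J\ne I$, we conclude that
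\[
\tv{P^n(y,\cdot)-\tpi}\le\omega^{\lfloor n/2\rfloor}+\tv{\mu P^{\lceil n/2\rceil}-\tpi}=O(n^{-\vartheta}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
For $k\ge1$, let $a_k=(k+1)!$, $b_1=1$ and $b_{k+1}=a_k+1$. Then $b_k<a_k$ and $b_k/a_k\to0$. Put
\[
\eta_k=\exp\Big(-\frac{(a_k-b_k)^2}{2(1-\beta^2)}\Big),\qquad\varepsilon_0=1,\qquad\varepsilon_k=\eta_k\varepsilon_{k-1}.
\]
Define $\lik$ as a function of the first coordinate $x_1$ by
\[
\lik(x)=\begin{cases}
1&\text{if }|x_1|\le1,\\
\varepsilon_k&\text{if }b_k<|x_1|<a_k,\\
\exp\{a_k^2/(2p)\}&\text{if }a_k\le|x_1|\le a_k+1 .
\end{cases}
\]
This function is positive, and it is bounded by $1$ if $p=\infty$. If $p<\infty$, the bound $\rho(|x_1|\ge a_k)\le a_k^{-1}\mathrm{e}^{-a_k^2/2}$ gives $\rho(\lik^p)\le1+\sum_k1/a_k<\infty$.

Let $F_k=\{x:|x_1|>b_k\}$, and run one iteration from a point $x\notin F_k$. Then $\lik(x)\ge\varepsilon_{k-1}$. A proposal whose first coordinate has modulus in $(b_k,a_k)$ is therefore selected with probability at most $\varepsilon_k/\varepsilon_{k-1}=\eta_k$. The first coordinate of each proposal is Gaussian, with mean of modulus at most $b_k$ and variance at most $1-\beta^2$. Its modulus is thus at least $a_k$ with probability at most $2\eta_k$. Hence $P(x,F_k)\le3N\eta_k$ for all $x\notin F_k$.

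Fix $y$. For large $k$ we have $y\notin F_k$, and so $P^n(y,F_k)\le3Nn\eta_k$ for all $n$. On the other hand, $\pi(F_k)\ge\pi_k:=\pi(a_k\le|x_1|\le a_k+1)$. As $k\to\infty$,
\[
\log\pi_k\sim-\Big(1-\frac1p\Big)\frac{a_k^2}{2},\qquad
\log\eta_k\sim-\frac{1}{1-\beta^2}\,\frac{a_k^2}{2}.
\]
Take $n_k=\lfloor\pi_k/(6N\eta_k)\rfloor$, which tends to infinity. Then $\tv{P^{n_k}(y,\cdot)-\pi}\ge\pi_k/2$ for large $k$, and
\[
\lim_{k\to\infty}\frac{\log(\pi_k/2)}{\log n_k}=-\frac{1-1/p}{(1-\beta^2)^{-1}-(1-1/p)}=-\theta .
\]
The upper limit in (b) is therefore at least $-\theta$. It is at most $-\theta$ by part~(a).
\end{proof}

\end{document}
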